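# Beyond the Mixing Time: Slow Modes Govern High-Probability Non-Convex Optimization under Markovian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth non-convex problems with bounded Markovian noise, known high-probability guarantees require $\tilde{\mathcal O}(\tau L\Delta\sigma^2/\varepsilon^4)$ samples, where $\tau$ is the mixing time. Under the same assumptions, we replace $\tau$ in this leading term by a spectral index $h_\star\le4\tau$ and remove its logarithmic factors. The index is $\mathcal O(n\log\tau)$ for noise driven by $n$ hidden states and $\mathcal O(\tau^{1/3})$ for a random walk on a cycle. The method learns to cancel the slow part of the noise by re-querying a few of its earlier iterates. It does not observe the chain or know $h_\star$, and it needs no smoothness of the sample losses. Lower bounds show that the first two terms of the complexity are optimal, the first up to a constant. We also prove that, for every fixed chain with a compact transition operator, the complexity as $\varepsilon\to0$ is within an absolute constant of the optimal one for independent data.

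## 1 Introduction

Stochastic gradients often come from a single trajectory of a Markov chain, as in reinforcement learning or learning from a time series. Such a trajectory cannot be replayed, so one wants guarantees that hold with high probability for one run.

Podzorova et al. (2026, Theorem 1 and Corollary 3) give such a guarantee for an $L$-smooth objective with initial gap $\Delta$, noise bounded by $\sigma$, and mixing time $\tau$. With probability $1-\delta$, their MLMC-SGD achieves

$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(x^k)\|^2\le\varepsilon^2\tag{1}$$

using

$$\tilde{\mathcal O}\left(\frac{\tau L\Delta\sigma^2}{\varepsilon^4}+\frac{\tau\sigma^2}{\varepsilon^2}+\frac{L\Delta}{\varepsilon^2}\right)\tag{2}$$

oracle calls. The first term is the number of steps, $L\Delta/\varepsilon^2$, times the cost $\tau\sigma^2/\varepsilon^2$ of estimating one gradient. Even a two-state chain can force that cost for a single gradient. However, all gradients along a run are disturbed by the *same* chain. This raises a question:

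*Must a method pay the full mixing time for every gradient that it estimates?*

**Our contributions.** The answer depends on how many slow modes the chain has.

1. Under the assumptions behind (2), we reduce the leading term to $\mathcal O(h_\star L\Delta\sigma^2/\varepsilon^4)$, with **no logarithmic factor in $\varepsilon$ or $\delta$** (Theorem 1). The index $h_\star$ can be exponentially smaller than $\tau$, and the method needs no additional input.
2. At the price of larger lower-order terms, we replace $h_\star$ by $1+\tau_\infty$, where $\tau_\infty$ is the **essential relaxation time** (Theorem 2). For compact transition operators, $\tau_\infty\le1$.
3. We prove **lower bounds for all randomized methods** that match the first two terms of Theorem 1, the second up to logarithms (Theorem 3).

## 2 Related Works

**Markovian stochasticity.** Duchi et al. (2012) analyzed mirror descent on ergodic data, and Dorfman and Levy (2022) introduced multilevel batches in this setting. Even (2023) and Beznosikov et al. (2023) proved non-convex bounds in expectation with leading term $\tau\varepsilon^{-4}$. Sun and Wei (2025) give $\varepsilon^{-4}$ lower bounds for Markov sampling under variance assumptions.

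Faster rates are known with more structure. For a finite chain whose state is observed, tables of past gradients give $\varepsilon^{-2}$ rates that scale with the hitting time (Even, 2023; Sun and Wei, 2025). Smooth sample losses with two evaluations per sample allow $\varepsilon^{-3}$ rates (Peng, 2026, and references there). We assume neither.

**High-probability convergence.** The closest result is that of Podzorova et al. (2026); see Table 1. Kar et al. (2026) and Sarkar et al. (2026) treat Polyak–Łojasiewicz objectives, the latter also with heavy tails. We know of no earlier bound under Assumptions 1–4 below whose leading term benefits from the decay of the relaxation times.

Table 1: The coefficient of $L\Delta\sigma^2/\varepsilon^4$ under bounded Markovian noise.

| Reference | High probability | Coefficient |
|---|---|---|
| Beznosikov et al. (2023) | ✗ | $\tilde{\mathcal O}(\tau)$ |
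| Podzorova et al. (2026) | ✓ | $\tilde{\mathcal O}(\tau)$ |
| Theorem 1 | ✓ | $\mathcal O(h_\star)$, with $h_\star\le4\tau$ |
| Theorem 2 | ✓ | $\mathcal O(1+\tau_\infty)$, with $\tau_\infty\le h_\star$ |

**Borrowed ideas.** Control variates are classical in Markov chain simulation (Dellaportas and Kontoyiannis, 2012), and SVRG builds one from an earlier iterate (Johnson and Zhang, 2013). Prokhorov et al. (2026) interleave randomized queries to obtain $d+\tau$ in place of $d\tau$ in zeroth-order optimization.

Our dictionary rule follows the approximate linear dependence test of Engel et al. (2004). Its analysis uses the determinant argument from bandit theory (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011). Chatterjee (2023) relates empirical averages to the smallest nonzero singular value of $I-Q$. The regression bound is of the type in Cesa-Bianchi et al. (1996). The lower bound adapts the chain constructions of Carmon et al. (2020) and Arjevani et al. (2023).

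## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ln_+t=\ln\max\{t,1\}$. The space $L^2_0$ consists of the real functions in $L^2(\pi)$ with mean zero, and its norm is $\|\cdot\|_\pi$.

**Problem.** We minimize $f(x)=\mathbb E_\pi f(x,\xi)$ over $\mathbb R^d$. At each transition of a Markov chain $(\xi_t)$, a method may request one gradient $\nabla f(x,\xi_t)$, which is jointly measurable in its arguments. Our methods see nothing else. We charge for *every transition*, including those without a query, so our upper bounds also bound the number of oracle calls.

**Assumptions.** All four assumptions are among those behind (2). Put $\eta_x(z)=\nabla f(x,z)-\nabla f(x)$.

**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2 (Mixing).** The chain has kernel $Q$, invariant law $\pi$, and an arbitrary initial law. For an integer $\tau\ge1$ and all $t\ge0$,
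$$\sup_z\|Q^t(z,\cdot)-\pi\|_{\rm TV}\le4^{-\lfloor t/\tau\rfloor}.$$

**Assumption 3 (Stationary unbiasedness).** $\mathbb E_\pi\eta_x=0$ for every $x$.

**Assumption 4 (Bounded noise).** $\|\eta_x(z)\|\le\sigma$ for every $x$ and $z$.

Throughout,
$$A=L\Delta/\varepsilon^2\ge1,\qquad S=\sigma^2/\varepsilon^2\ge1,\qquad\delta\in(0,1).$$
In this notation, (2) is $\tilde{\mathcal O}(\tau AS)$.

**The spectral index.** The operator $G=(I-Q)^{-1}$ on $L^2_0$ has norm at most $4\tau$ (Lemma 4). Its singular values are the *relaxation times*
$$\tau_i=\inf_{\dim\Phi<i}\ \sup_{\phi\perp\Phi,\ \|\phi\|_\pi\le1}\|G\phi\|_\pi,\qquad\tau_\infty=\lim_{i\to\infty}\tau_i,$$
where $\Phi$ ranges over subspaces of $L^2_0$. For a finite reversible chain, the nonzero $\tau_i$ are the numbers $1/(1-\lambda)$ for the nontrivial eigenvalues $\lambda$ of $Q$. Define
$$h_\star=\min\Big\{h\in\{1,2,\dots\}:\ \sum_{i\ge1}\ln_+(\tau_i/h)\le h\Big\}.$$
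Roughly, $h_\star$ is the smallest $h$ for which at most $h$ modes take longer than $h$ steps to relax. We always have $\tau_\infty\le h_\star\le4\tau$.

**Example (hidden Markov noise).** Let $\xi_t=(s_t,e_t)$, where $s_t$ is a Markov chain and the emission $e_t$ is drawn afresh given $s_t$. Then $G$ preserves functions of $s$ and is the identity on their orthogonal complement. With $n$ hidden states, at most $n-1$ relaxation times exceed one, so
$$h_\star\le\lceil n\ln(4\tau)\rceil.$$

**Example (random walks).** Suppose $\tau_i\le\max\{1,\bar\tau i^{-a}\}$. Comparison with an integral bounds the defining sum by $a(\bar\tau/h)^{1/a}$, so $h_\star=\mathcal O_a(\bar\tau^{1/(1+a)})$. The lazy walk on a torus of fixed dimension $k$, with or without emissions, has $a=2/k$ and $\bar\tau\asymp\tau$. Hence
$$h_\star=\mathcal O(\tau^{k/(k+2)}).$$

**Example (compact kernels).** Suppose $Q$ is compact on $L^2_0$, as it is when its density lies in $L^2(\pi\otimes\pi)$. Then $G-I=QG$ is compact, and $\tau_\infty\le1$.

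## 4 Main Results

**Dictionary SGD: theoretical guarantees and key ideas.**

The method keeps a list $\mathcal D=(w_1,\dots,w_R)$ of earlier iterates, whose gradients it knows increasingly well. Querying them again reveals their current noise $\eta_{\mathcal D}=(\eta_{w_1},\dots,\eta_{w_R})\in\mathbb R^{dR}$. A learned linear map turns this into a prediction of the slow noise at the current iterate.

Fix integers $h,\Lambda\ge1$ and put $\ell=2h\lceil\tau\Lambda/(2h)\rceil$. For $R<2h$, a **block** for $(x,\mathcal D)$ uses $2\ell$ transitions:

1. Let $\ell$ transitions pass.
2. Divide the next $\ell$ transitions into rounds of $2h$ slots.
3. In each round, query $x,w_1,\dots,w_R$ in distinct slots, assigned uniformly and independently of everything else.
4. Return the average answer $Y$ at $x$ and the stacked average answers $Z=(Z_1,\dots,Z_R)$ at the points of $\mathcal D$.

The linear maps belong to the convex set
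$$\mathcal C_D=\Big\{C=[C_1\cdots C_R]\in\mathbb R^{d\times dR}:\ \sum_i\|C_i\|^2\le1,\ \|C\|_F^2\le D\Big\}.$$
Every member has $\|C\|\le1$, and $\mathcal C_1$ is the unit Frobenius ball. For an empty list, $CZ=0$.

**Algorithm 1** Fit$(x,\mathcal D,D,m)$

> Set $C^1=0$ and $\rho=h\sigma^2\big(1/\ell+(\Lambda+D)/m\big)$.
>
> For $j=1,\dots,m$:
>
> 1. Draw two blocks $(Y,Z)$ and $(Y',Z')$.
> 2. Put $q_j(C)=\frac12\|Y-Y'-C(Z-Z')\|^2$.
> 3. Let $C^{j+1}$ be the Frobenius projection of $C^j-\nabla q_j(C^j)/(16h\sigma^2)$ onto $\mathcal C_D$.
>
> Return $\hat C=\frac1m\sum_{j\le m}C^j$. **Accept** if $\sum_jq_j(C^j)\le132m\rho$, and **reject** otherwise.

**Algorithm 2** Dictionary SGD$(h,\delta)$

> **Parameters:** $K=\lceil4A+\ln(4/\delta)\rceil$, $\Lambda=\lceil\ln(10^7K^2hS/\delta)\rceil$, and
> $$M=\big\lceil10^5\big(hS/\ell+\sqrt{hS\Lambda}+hS\Lambda^2/K\big)\big\rceil.$$
> **Initialization:** the point $x^0$ and an empty list $\mathcal D$.
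>
> For $k=0,\dots,K-1$:
>
> 1. Run Fit$(x^k,\mathcal D,1,M)$. If it rejects and $|\mathcal D|=2h-1$, **abort**.
> 2. Draw $M$ new blocks for $(x^k,\mathcal D)$, with averages $\bar Y,\bar Z$.
> 3. Include each $\bar Z_i$ in the running mean $\hat\mu_i$ kept for $w_i$.
> 4. If Fit accepted, set $g^k=\bar Y-\hat C(\bar Z-\hat\mu)$. Otherwise set $g^k=\bar Y$, append $x^k$ to $\mathcal D$, and start its running mean with $\bar Y$.
> 5. Set $x^{k+1}=x^k-g^k/L$.

**Theorem 1.** *Let Assumptions 1–4 hold. Run Dictionary SGD$(h,\delta/(2h))$ for $h=1,2,4,\dots$ until a run does not abort. With probability at least $1-\delta$, that run satisfies (1) and the total number of transitions is*
$$\mathcal O\left(\frac{h_\star L\Delta\sigma^2}{\varepsilon^4}+\frac{\tau\sqrt{h_\star}\,L\Delta\sigma}{\varepsilon^3}\Lambda_0^{3/2}+\frac{\tau h_\star\sigma^2}{\varepsilon^2}\Lambda_0^3\right),\tag{3}$$
*where $\Lambda_0=\ln(2h_\star AS/\delta)$ and the constant is absolute.*

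Once $h_\star\le\min\{A,S\}$, which holds for all small $\varepsilon$, every term of (3) is $\tilde{\mathcal O}(\tau AS)$. The leading term improves on (2) by a factor of order $\tau/h_\star$, in addition to the logarithms. For a fixed number of hidden states, the gain is at least of order $\tau/\log\tau$.

The key fact is that the dictionary stays short. For a centered scalar or vector function $\phi$, let
$$V_\ell(\phi)=\frac1\ell\,\mathbb E\Big\|\sum_{t=1}^\ell\phi(\xi_t)\Big\|^2,$$
with the expectation taken under the stationary chain. We say that $\mathcal D$ **covers** $x$ if
$$V_\ell(\eta_x-C\eta_{\mathcal D})\le25h\sigma^2\quad\text{for some }C\in\mathcal C_D.$$

**Lemma 1 (Dictionary lemma).** *Let Assumptions 2–4 hold, and consider points $w_1,\dots,w_R$.*

*(a) Let $h\ge h_\star$ and $D=1$. If no $w_j$ is covered by $(w_1,\dots,w_{j-1})$, then $R<2h$.*

*(b) Let $h>\tau_{r+1}$ and $D=r\ge1$. If no $w_j$ is covered by a single earlier point, then $R\le(1+8\sqrt\tau)^{r^2}$.*

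**Proof sketch.** Each uncovered point doubles a Gram determinant, and the relaxation times bound this determinant by $e^{h+4R/25}$. This gives (a).

At a covered point, the correction reduces the variance per transition from order $\tau\sigma^2$ to order $h\sigma^2$. Sharing time among $2h$ slots adds only $\mathcal O(h\sigma^2)$, because the assignment is random. This gives the first term of (3). The second term pays for learning $C$, and the third for learning the gradients at the dictionary points. An accepted fit is reliable for every $h$, which permits doubling. Full proofs are in Appendices B and C.

**The essential spectrum: theoretical guarantees and key ideas.**

Part (b) suggests storing many points and using only one at each step. The work of finding that point is then of lower order.

**Theorem 2.** *Let Assumptions 1–4 hold. Put $h=\lfloor\tau_\infty\rfloor+1$, and choose $r\ge1$ with $\tau_{r+1}<h$. Given $h$ and $r$, the method of Appendix D achieves (1) with probability at least $1-\delta$ within*
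$$c_1(1+\tau_\infty)\frac{L\Delta\sigma^2}{\varepsilon^4}+c_2\left(\frac{L\Delta\sigma}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}\right)\ln^4\frac{2AS}\delta$$
*transitions. Here $c_1$ is absolute, and $c_2$ depends only on $\tau$ and $r$.*

For a compact kernel, the leading term is the optimal rate for independent data, however slowly the chain mixes. The constant $c_2$ is exponential in $r^2$, so Theorem 1 is the more useful statement at moderate accuracy.

**Lower bounds on the oracle complexity.**

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $A,S\ge1/c$, and let $\tau\ge1$ and $h\ge8\ln(2\tau)$ be integers. For every randomized method, there is an instance in sufficiently high dimension that satisfies Assumptions 1–4 and has $h_\star\le h$, on which the following holds with probability greater than $1/2$. Every point queried during the first*
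$$cA\Big(\min\{h,\tau\}\,S+\tau\sqrt{S\min\{S,\ h/\ln(2\tau)\}}\Big)$$
*transitions has gradient norm greater than $\varepsilon$. This remains true if the method knows $Q$ and observes the states.*

An output point can be counted as one more query. Thus the leading term of (3) is optimal up to a constant over this class. If also $h\le\min\{\tau,S\}$ and $A\ge\min\{\tau,\sqrt{hS}\}$, all of (3) is optimal up to logarithms. We claim no novelty for the case of constant mixing time.

**Remark 1.** Assumption 4 cannot be weakened to $\mathbb E_\pi\|\eta_x\|^2\le\sigma^2$ in Theorem 1. Under that condition, chains with nine states already force $\Omega(\tau AS)$ transitions. Appendix E proves this together with Theorem 3.

## 5 Conclusion

A non-convex method can learn the slow modes of its noise from its own queries and then cancel them. The leading cost of Markovian dependence is therefore governed by the whole sequence of relaxation times, and it can be far below the mixing time.

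We have not matched the factor $h_\star$ in the last term of (3). We also do not know whether the large constant in Theorem 2 is necessary. Our results concern the non-convex theorem of Podzorova et al. (2026) and leave their convex bound unchanged.

## A Additional Notation

For a list $\mathcal D$, write $\mu=(\nabla f(w_1),\dots,\nabla f(w_R))$. We use three standard facts.

**Lemma 2 (Pinelis, 1994, Theorems 3.4 and 3.5).** *Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space, with $\|X_j\|\le a$ and conditional second moments at most $v$. Their average satisfies*
$$\mathbb P(\|\bar X\|\ge t)\le2\min\Big\{e^{-nt^2/(2a^2)},\ e^{-nt^2/(2v+2at/3)}\Big\}.$$
*Consequently, each of the following bounds holds with probability at least $1-2e^{-u}$:*
$$\|\bar X\|^2\le\frac{2a^2u}n,\qquad\|\bar X\|^2\le\frac{4vu}n+\frac{a^2u^2}{n^2}.$$

**Lemma 3 (Chernoff bounds).** *Let $X_1,\dots,X_n\in[0,b]$ be adapted, with conditional means $m_j$. Each of the following bounds holds with probability at least $1-e^{-u}$:*
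$$\sum_jX_j\le2\sum_jm_j+bu,\qquad\sum_jm_j\le2\sum_jX_j+2bu.$$

*Proof.* On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. Hence $\exp\sum_j(X_j-2m_j)/b$ and $\exp\sum_j(m_j/2-X_j)/b$ have expectation at most one. Apply Markov's inequality. □

Finally, let $\varpi$ be a uniform permutation of $P\ge2$ elements. Hoeffding (1951) shows that $\sum_ia_{i,\varpi(i)}$ has variance $(P-1)^{-1}\sum_{i,t}\tilde a_{i,t}^2$, where $\tilde a$ is the doubly centered array. Double centering is an orthogonal projection. Summing over coordinates therefore gives, for vector arrays,
$$\mathbb E\Big\|\sum_ia_{i,\varpi(i)}-\frac1P\sum_{i,t}a_{i,t}\Big\|^2\le\frac1{P-1}\sum_{i,t}\|a_{i,t}\|^2.\tag{4}$$

## B Technical lemmas

### B.1 Spectral lemmas

**Lemma 4 (Batch lemma).** *We have $\|G\|\le4\tau$. Moreover, $V_\ell(\phi)\le4\|\phi\|_\pi\|G\phi\|_\pi$ for every $\phi\in L^2_0$ and $\ell\ge1$.*

*Proof.* Cauchy–Schwarz with respect to the measure $|Q^k(z,\cdot)-\pi|$ gives
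$$|Q^k\phi(z)|^2\le2\cdot4^{-\lfloor k/\tau\rfloor}\big(Q^k(\phi^2)(z)+\|\phi\|_\pi^2\big).$$
Integrating against $\pi$ yields $\|Q^k\phi\|_\pi\le2\cdot2^{-\lfloor k/\tau\rfloor}\|\phi\|_\pi$. Thus $G=\sum_{k\ge0}Q^k$ has norm at most $4\tau$.

Expanding the square in $V_\ell$ and counting the diagonal twice,
$$V_\ell(\phi)\le\frac2\ell\sum_{t=1}^\ell\sum_{k=0}^{\ell-t}\langle\phi,Q^k\phi\rangle_\pi=\frac2\ell\sum_{t=1}^\ell\langle\phi,(I-Q^{\ell-t+1})G\phi\rangle_\pi.$$
The claim follows because $Q$ is a contraction. □

*Proof of Lemma 1(a).* Let $E\subset L^2_0$ be the span of the coordinates of $\eta_{w_1},\dots,\eta_{w_R}$, and fix an orthonormal basis of $E$. Let $\Gamma\succeq0$ be the matrix of the quadratic form $V_\ell$ on $E$, with eigenvalues $\gamma_1\ge\gamma_2\ge\dots$.

The span of the first $i$ eigenvectors contains a unit vector orthogonal to any given subspace of dimension less than $i$. Lemma 4 therefore gives $\gamma_i\le4\tau_i$.

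Let the columns of $B_j$ represent the $d$ coordinates of $\eta_{w_j}$, so that $\|B_j\|_F\le\sigma$. Put
$$\lambda=25h\sigma^2,\qquad U_j=\lambda^{-1/2}\Gamma^{1/2}B_j,\qquad\Sigma_j=I+\sum_{i\le j}U_iU_i^\top.$$
Apply the ridge identity $\min_c\{\|v-Uc\|^2+\|c\|^2\}=v^\top(I+UU^\top)^{-1}v$ to each column of $U_j$. This gives
$$\operatorname{tr}(U_j^\top\Sigma_{j-1}^{-1}U_j)=\min_C\Big\{\lambda^{-1}V_\ell\big(\eta_{w_j}-C\eta_{(w_1,\dots,w_{j-1})}\big)+\|C\|_F^2\Big\}.$$
The right side exceeds one, since otherwise $w_j$ would be covered. Hence
$$\det\Sigma_j=\det\Sigma_{j-1}\cdot\det(I+U_j^\top\Sigma_{j-1}^{-1}U_j)\ge2\det\Sigma_{j-1}.$$

For an upper bound, let $J$ have the eigenvectors of $\Gamma$ and the eigenvalues $\max\{1,\gamma_i/(4h)\}$. Then $\Gamma\preceq4hJ$, $J^{-1}\preceq I$, and
$$\ln\det J\le\sum_i\ln_+(\tau_i/h)\le h.$$
With $B=[B_1\cdots B_R]$, we obtain
$$2^R\le\det(I+\lambda^{-1}B^\top\Gamma B)\le\det J\cdot\det(J^{-1}+4h\lambda^{-1}BB^\top)\le e^{h+4R/25}.$$
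Since $\ln2-4/25>1/2$, it follows that $R<2h$. □

*Proof of Lemma 1(b).* Choose $\Phi$ of dimension at most $r$ such that $\|G\phi\|_\pi\le h\|\phi\|_\pi$ on $\Phi^\perp$. Let the column $\varphi$ list an orthonormal basis of $\Phi$. Project each coordinate of the noise to get
$$\eta_x=B_x\varphi+\eta_x^\perp,\qquad\|B_x\|_F\le\sigma,\qquad\|\eta_x^\perp\|_\pi\le\sigma.$$
Write the polar decomposition $B_x=O_x|B_x|$, where $O_x$ is a partial isometry and $O_x^\top B_x=|B_x|$.

Suppose that $\big\||B_x|-|B_w|\big\|_F\le\sigma/(4\sqrt\tau)$. The matrix $C=O_xO_w^\top$ belongs to $\mathcal C_r$, and
$$\eta_x-C\eta_w=O_x(|B_x|-|B_w|)\varphi+(\eta_x^\perp-C\eta_w^\perp).$$
By Lemma 4, applied to each coordinate, the first summand has $V_\ell\le\sigma^2$ and the second has $V_\ell\le16h\sigma^2$. Since $\sqrt{V_\ell}$ is a seminorm, $w$ covers $x$.

The matrices $|B_{w_j}|$ are therefore $\sigma/(4\sqrt\tau)$-separated. They lie in a ball of radius $\sigma$ in dimension at most $r^2$. Comparing volumes gives the bound. □

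### B.2 Estimation lemmas

In the **ideal model**, the last $\ell$ states of each block form a stationary trajectory that is independent of all earlier blocks.

In the real model, condition on everything before a block. By Assumption 2 and $\ell\ge\tau\Lambda$, the law of these $\ell$ states is within $4^{-\Lambda}$ of the stationary law in total variation. We can thus couple the two models block by block. For a method that uses at most $n$ blocks,
$$\mathbb P(\text{the real and ideal runs differ})\le n4^{-\Lambda}.\tag{5}$$

The rest of this subsection concerns the ideal model, conditionally on the past. There $\mathbb EY=\nabla f(x)$ and $\mathbb EZ=\mu$, and each of $Y,Z_1,\dots,Z_R$ lies within $\sigma$ of its mean. Define
$$\zeta(C)=Y-\nabla f(x)-C(Z-\mu),\qquad\mathcal R(C)=\mathbb E\|\zeta(C)\|^2.$$

**Lemma 5 (Block lemma).** *For $C\in\mathcal C_D$, we have $\|\zeta(C)\|\le2\sqrt h\,\sigma$ and*
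$$\mathcal R(C)\le\frac{V_\ell(\eta_x-C\eta_{\mathcal D})+8h\sigma^2}\ell.$$

*Proof.* The first claim follows from $1+\sqrt R\le\sqrt{2(R+1)}\le2\sqrt h$.

For the second, condition on the states. Apply (4) to one round with $P=2h$, using the rows
$$a_{0,t}=\eta_x(\xi_t),\qquad a_{i,t}=-C_i\eta_{w_i}(\xi_t),$$
and zero rows for the unused slots. The conditional variance of the round is at most $\frac P{P-1}\cdot2\sigma^2\le4\sigma^2$.

The vector $\zeta(C)$ is an average of $\ell/(2h)$ conditionally independent rounds, so its conditional variance is at most $8h\sigma^2/\ell$. Its conditional mean is $\ell^{-1}\sum_t(\eta_x-C\eta_{\mathcal D})(\xi_t)$, whose second moment is $V_\ell(\eta_x-C\eta_{\mathcal D})/\ell$. □

**Lemma 6 (Fitting lemma).** *With probability at least $1-2e^{-\Lambda}$, a call to Fit has both of the following properties.*

*(i) If $\mathcal D$ covers $x$, the call accepts.*

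*(ii) If the call accepts, then $\mathcal R(\hat C)\le280\rho$.*

*Proof.* Put $b=8h\sigma^2$. On $\mathcal C_D$ we have $\mathbb Eq_j(C)=\mathcal R(C)$, and $0\le q_j\le b$ by Lemma 5. Since $\|Z-Z'\|^2\le4R\sigma^2\le b$,
$$\|\nabla q_j(C)\|_F^2=2q_j(C)\|Z-Z'\|^2\le2b\,q_j(C).$$

Let $\hat q=\sum_jq_j(C^j)$. Expand $\|C^{j+1}-C\|_F^2$ for the stepsize $1/(2b)$, use convexity, and sum over $j$. For every $C\in\mathcal C_D$ this gives
$$\hat q-\sum_jq_j(C)\le bD+\hat q/2,$$
and hence $\hat q\le2\sum_jq_j(C)+2bD$.

If $x$ is covered, fix a matrix $C$ that witnesses this. Lemma 5 gives $\mathcal R(C)\le33h\sigma^2/\ell$. The first bound of Lemma 3 then yields
$$\hat q\le132mh\sigma^2/\ell+2b(\Lambda+D)\le132m\rho,$$
which proves (i).

The matrix $C^j$ is chosen before the blocks that define $q_j$. Convexity and the second bound of Lemma 3 therefore give
$$m\mathcal R(\hat C)\le\sum_j\mathcal R(C^j)\le2\hat q+2b\Lambda.$$
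Upon acceptance, the right side is at most $280m\rho$. □

**Lemma 7 (Estimator lemma).** *Consider $K\ge\ln(4/\delta)$ iterations. In each, a method may choose $(x^k,\mathcal D,\hat C)$ from the past, with $\hat C\in\mathcal C_D$, and draw $M$ new blocks. If it does so and $\mathcal R(\hat C)\le280\rho$, put*
$$e_k=\bar Y-\nabla f(x^k)-\hat C(\bar Z-\mu).$$
*Otherwise put $e_k=0$. With probability at least $1-\delta/4-2Ke^{-\Lambda}$,*
$$\sum_k\|e_k\|^2\le5K\nu,\qquad\text{where }\ \nu=\frac{1120\rho}M+\frac{4h\sigma^2\Lambda}{M^2}.$$

*Proof.* By Lemmas 2 and 5, conditionally on the past,
$$\mathbb P(\|e_k\|^2>\nu u)\le2e^{-u}\qquad\text{for }0<u\le\Lambda.$$
Integrating this tail shows that $X_k=\min\{\|e_k\|^2/\nu,\Lambda\}$ satisfies $\mathbb E[e^{X_k/2}\mid\text{past}]\le3$. Therefore
$$\mathbb P\Big(\sum_kX_k>5K\Big)\le3^Ke^{-5K/2}\le\delta/4.$$
The truncation at $\Lambda$ changes some term with probability at most $2Ke^{-\Lambda}$. □

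## C Dictionary SGD with Bounded Noise, Non-Convex Case

For the stepsize $1/L$, smoothness gives
$$2L\big(f(x^{k+1})-f(x^k)\big)\le\|g^k-\nabla f(x^k)\|^2-\|\nabla f(x^k)\|^2.$$
Summing over $k$ and using $K\ge4A$, we obtain
$$\frac1K\sum_k\|\nabla f(x^k)\|^2\le\frac{\varepsilon^2}2+\frac1K\sum_k\|g^k-\nabla f(x^k)\|^2.\tag{6}$$

**Lemma 8 (One run).** *Fix $h\ge1$ and any initial state of the chain. With probability at least $1-\delta$, Dictionary SGD$(h,\delta)$ either completes and satisfies (1), or aborts and has $h<h_\star$.*

*Proof.* **Step 1: The good event.** Work in the ideal model, and require three things.

- The conclusions of Lemma 6 hold at every iteration.
- The conclusion of Lemma 7 holds.
- Whenever a running mean contains the data of $n$ iterations,
$$\|\hat\mu_i-\nabla f(w_i)\|^2\le\frac{2\sigma^2\Lambda}{nM}.\tag{7}$$

The decision to append a point precedes every block used in its running mean. The errors of those blocks are thus martingale differences bounded by $\sigma$; after an abort, extend them by zeros. Lemma 2 and a union bound over the insertion time and $n$ show that (7) fails with probability at most $2K^2e^{-\Lambda}$.

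The good event therefore fails with probability at most $\delta/4+6K^2e^{-\Lambda}$.

**Step 2: The dictionary.** On the good event, every rejected point is uncovered by the current list. An abort would produce $2h$ points, none covered by its predecessors. By Lemma 1(a), this requires $h<h_\star$.

**Step 3: Accuracy.** Suppose the run completes. At an accepted iteration,
$$g^k-\nabla f(x^k)=e_k+\hat C(\hat\mu-\mu).$$
At a rejected iteration, $g^k$ is the running mean of the new point. In both cases,
$$\|g^k-\nabla f(x^k)\|^2\le2\|e_k\|^2+2\|\hat\mu-\mu\|^2,$$
where $\hat\mu$ and $\mu$ refer to the list at the end of iteration $k$.

The list has fewer than $2h$ points, and $\sum_{n\le K}1/n\le\Lambda$. Hence (7) and Lemma 7 give
$$\frac1K\sum_k\|g^k-\nabla f(x^k)\|^2\le10\nu+\frac{8h\sigma^2\Lambda^2}{MK}.$$
Since $D=1$ and $m=M$, the choice of $M$ yields
$$\nu\le\frac{1120h\sigma^2}{\ell M}+\frac{2244h\sigma^2\Lambda}{M^2}\le\frac{\varepsilon^2}{80},\qquad\frac{8h\sigma^2\Lambda^2}{MK}\le\frac{\varepsilon^2}8.$$
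Now (6) gives (1).

**Step 4: The real chain.** The run uses at most $3KM$ blocks. We have $M\le4\cdot10^5hS\Lambda^2$ and $\Lambda^24^{-\Lambda}\le4e^{-\Lambda}$. By (5), the total failure probability is at most
$$\delta/4+\big(6K^2+4.8\cdot10^6KhS\big)e^{-\Lambda}\le\delta.\qquad\square$$

*Proof of Theorem 1.* Apply Lemma 8 to each run, conditionally on the earlier ones. The failure probabilities $\delta/(2h)$ sum to at most $\delta$. Outside these events, the procedure stops at some $h<2h_\star\le8\tau$, and its last run satisfies (1).

For all these runs, $\Lambda=\mathcal O(\Lambda_0)$, $K=\mathcal O(A+\Lambda_0)$ and $\ell=\mathcal O(\tau\Lambda_0)$. One run therefore costs at most
$$6KM\ell=\mathcal O\big(hAS+\tau A\sqrt{hS}\,\Lambda_0^{3/2}+\tau hS\Lambda_0^3\big)$$
transitions. Summing over the powers of two gives (3). □

## D A Single Reference Point and the Essential Spectrum

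*Proof of Theorem 2.* Keep $K=\lceil4A+\ln(4/\delta)\rceil$, and put $\Lambda=\lceil\ln(c_3KS/\delta)\rceil$, where $c_3$ is chosen below. Set
$$R_*=(1+8\sqrt\tau)^{r^2},\qquad m=\ell(\Lambda+r),$$
$$M=\big\lceil10^5\big(hS/\ell+\sqrt{hS\Lambda}\big)\big\rceil,\qquad M'=\lceil16S\Lambda\rceil.$$

Start with no stored points. At iteration $k$, run Fit$(x^k,(w),r,m)$ for each stored point $w$.

- If some call accepts, take the first such pair $(w,\hat C)$. Draw $M$ blocks for $(x^k,(w))$, and set $g^k=\bar Y-\hat C(\bar Z-\hat\mu_w)$.
- Otherwise store $x^k$, aborting if more than $R_*$ points would then be stored. Draw $M'$ blocks for $x^k$ and the empty list, and set $g^k=\hat\mu_{x^k}=\bar Y$. This mean is never updated.

Then put $x^{k+1}=x^k-g^k/L$.

**Accuracy.** In the ideal model, require the conclusion of Lemma 6 for all calls and the conclusion of Lemma 7. Also require, for every stored point,
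$$\|\hat\mu_w-\nabla f(w)\|^2\le2\sigma^2\Lambda/M'\le\varepsilon^2/8.$$
By Lemmas 2, 6 and 7, these requirements fail with probability at most $\delta/4+(2KR_*+4K)e^{-\Lambda}$.

When they hold, no stored point is covered by an earlier one, so Lemma 1(b) excludes an abort. Here $\rho=2h\sigma^2/\ell$, which gives $\nu\le\varepsilon^2/40$. The average squared error of $g^k$ is thus at most $10\nu+\varepsilon^2/4\le\varepsilon^2/2$. By (6), criterion (1) holds.

**Cost and coupling.** The number of blocks is at most $K(2R_*m+M)+R_*M'$. Since $h\le4\tau+1$, this is $\mathcal O_{\tau,r}(KS\Lambda^2)$. By (5), a large enough $c_3=c_3(\tau,r)$ makes the total failure probability at most $\delta$.

Each block takes $2\ell$ transitions, so the cost is at most
$$2\cdot10^5hKS+\mathcal O_{\tau,r}\big((K\sqrt S+S)\Lambda^3\big).$$
Substituting the value of $K$ and $h\le1+\tau_\infty$ completes the proof. □

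## E Lower bounds

### E.1 The hard instance

**The chain.** Let $r$ be a positive multiple of $8$, and let $0<p\le1/r$. On $\{0,\dots,r\}$, put $\pi(a)=p$ for $a\ge1$ and $\pi(0)=1-rp$. The chain starts at $0$. At each step it is resampled from $\pi$ with probability $\theta=1-4^{-1/\tau}$, and otherwise it stays put.

Assumption 2 holds, and $1/(2\tau)\le\theta\le2/\tau$. We have $G=I/\theta$ on a space of dimension at most $r$. Therefore
$$h_\star\le\min\{2\tau,\lceil r\ln(2\tau)\rceil\}.\tag{8}$$

**The objective.** The variable consists of vectors $x_{i,a}\in\mathbb R^{d'}$, for $1\le i\le T$ and $1\le a\le r$. We call the group with first index $i$ the $i$-th *link*.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$H(y)=\frac1{1+e^{-y}},\qquad P(v)=(\|v\|-6)_+^2,\qquad\chi_u(v)=\langle u,v\rangle-\tfrac12\sqrt{1+\|v\|^2}.$$
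Given unit vectors $u_{i,a}$, put $y_{i,a}=\chi_{u_{i,a}}(\sqrt r\,x_{i,a})$ and $s_0=8$. For $i\ge1$, put
$$s_i=\frac8r\sum_a\psi(y_{i,a}),\qquad\beta_i=\frac1r\sum_aH(y_{i,a}),\qquad\Theta_i=1-\psi\Big(\sum_{j\ge i}\psi(s_j-2)\Big).$$
The objective is $F=E+\frac1r\sum_{i,a}P(\sqrt r\,x_{i,a})$, where
$$E=-\sum_{i=1}^T\psi(s_i-1)\beta_i-\sum_{i=1}^T\psi(s_{i-1}-4)\big[1-\Theta_i(1-\beta_i)\big].\tag{9}$$

The sample loss $F_z$ replaces $\beta_i$ *in the second sum* by
$$\beta_i^z=H(y_{i,z})/(rp)\quad(z\ge1),\qquad\beta_i^0=0.$$
Then $\mathbb E_\pi F_z=F$.

**Lemma 9.** *There are absolute constants $c_0,C_0>0$ such that:*

*(a) $F$ is $C_0$-smooth, attains its minimum, and satisfies $F(0)-\min F\le2T$.*

*(b) $\|\nabla F_z-\nabla F\|\le C_0/(p\sqrt r)$ for every $z$, and $\|\nabla F_0-\nabla F\|\le C_0$.*

*(c) $\|\nabla F\|\ge c_0$ wherever $s_T\le2$.*

*Proof.* In this proof, "bounded" means bounded by an absolute constant.

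**(a)** The functions $s_i$ and $\beta_i$ depend only on link $i$, and they have bounded values, gradients and Hessians.

Let $U=\sum_{j\ge i}\psi(s_j-2)$. Its Hessian is block diagonal and bounded. Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$, and so $\|\nabla U\|^2=\mathcal O(U)$. The function $\Theta_i$ is constant where $U>1$. It therefore has a bounded gradient and Hessian, and so does
$$W_i=\psi(s_{i-1}-4)\Theta_i.$$

On the support of $W_i$, we have $s_{i-1}\ge4$ and $s_j\le3$ for all $j\ge i$. These closed supports are pairwise disjoint, so $\sum_iW_i(1-\beta_i)$ has a bounded Hessian. The rest of $F$ is a sum of functions of separate links, each with a bounded smoothness constant. This proves smoothness.

Finally, $-2T\le E\le0$, and the penalty is nonnegative, coercive and zero at the origin.

**(b)** We have $F_z-F=\sum_iW_i(\beta_i-\beta_i^z)$, and locally at most one term is nonzero. The bounds follow from
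$$|\beta_i^z|\le\frac1{rp},\qquad\|\nabla\beta_i^z\|\le\frac1{p\sqrt r},\qquad p\sqrt r\le1,\qquad\beta_i^0=0.$$

**(c)** Every term of (9) is nonincreasing in every $y_{i,a}$. Let $k<T$ be the largest index with $s_k>2$; it exists because $s_0=8$.

- If $s_k<5$, take $i=k$. Then $\psi(s_i-1)=1$.
- Otherwise take $i=k+1$. Then $W_i=1$.

In both cases $s_i\le5$, and for every $a$,
$$\kappa:=-r\,\partial E/\partial y_{i,a}\ge H'(y_{i,a}).$$
Since $s_i\le5$, at least $3r/8$ indices $a$ have $y_{i,a}<1$. Fix one, and write $u=u_{i,a}$ and $v=\sqrt r\,x_{i,a}$. Then
$$g:=\sqrt r\,\nabla_{x_{i,a}}F=-\kappa\nabla\chi_u(v)+\nabla P(v).$$

If $\|v\|\le6$, then $\nabla P(v)=0$ and $\|g\|\ge\kappa/2$.

If $\|v\|>6$, the condition $\chi_u(v)<1$ gives $\langle u,v\rangle\le\frac34\|v\|$. Also $g=-\kappa u+tv/\|v\|$ with $t\ge2(\|v\|-6)$. Hence
$$\|g\|^2\ge\kappa^2+t^2-\tfrac32\kappa t\ge(\kappa^2+t^2)/4.$$

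For $\|v\|\ge7$, this gives $\|g\|\ge1$. For $\|v\|\le7$, we have $|y_{i,a}|\le11$ and thus $\|g\|\ge\kappa/2\ge H'(11)/2$. Summing squares over the chosen indices proves (c), with $c_0=\sqrt{3/8}\,H'(11)/2$. □

### E.2 The rate of progress

**Lemma 10.** *Let $N\le T/(32p\theta)$ and $d'\ge32NTr$. For every method, there are unit vectors $u_{i,a}$ such that, with probability at least $5/8$, all queries in the first $N$ transitions have $s_T\le1$.*

*Proof.* Draw the $u_{i,a}$ independently and uniformly from the unit sphere, and put $m=r/8$.

Number the resamplings that produce a nonzero state, and assign the $j$-th one to link $\lceil j/m\rceil$. Let $n_t$ count these resamplings up to time $t$. Markov's inequality gives
$$\mathbb P(n_N>Tm)\le\frac{N\theta rp}{Tm}\le\frac14.$$
Condition on the method's random seed and on a trajectory with $n_N\le Tm$. Put $i_t=\max\{1,\lceil n_t/m\rceil\}\le T$.

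Call a pair $(i,a)$ *known at time $t$* in either of two cases:

- $i<i_t$;
- $i=i_t$, and a resampling assigned to link $i_t$ has produced the state $a$ by time $t$.

The known sets increase with $t$ and contain at most $m$ pairs of link $i_t$. They contain $(i_t,\xi_t)$ whenever $\xi_t\ne0$.

Suppose a query at time $t$ has $y_{i,a}<0$ for all unknown pairs. Near that query, $s_{i_t}\le1$ and $s_j=0$ for $j>i_t$. In (9), the terms with $i\ge i_t$ of the first sum then vanish, as do the terms with $i>i_t$ of the second. The remaining terms of $F_{\xi_t}$ involve an unknown $y_{i,a}$ only through $\psi(y_{i,a})=0$. Replacing every unknown $y_{i,a}$ by the constant $-1$ therefore does not change the answer.

Now run the method against the oracle that always makes this replacement. Its query at time $t$ is independent of each unknown $u_{i,a}$. For any fixed $v$, Chebyshev's inequality gives $\mathbb P(\chi_u(v)\ge0)\le4/d'$. So all unknown $y_{i,a}$ are negative at all queries, except with probability $4NTr/d'\le1/8$.

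On that event the modified and real runs coincide by induction, and every query has $s_T\le1$. Averaging over the $u_{i,a}$ yields a fixed choice with the stated probability. □

### E.3 Proof of Theorem 3 and Remark 1

Put $e=2\varepsilon/c_0$ and $x^0=0$, and define
$$f(x,z)=\frac{C_0e^2}L\,F_z\Big(\frac{Lx}{C_0e}\Big),\qquad T=\Big\lfloor\frac{L\Delta}{2C_0e^2}\Big\rfloor,\qquad p=\frac{C_0e}{\sigma\sqrt r}.$$
The condition $p\le1/r$ holds when $r\le c_4S$, where $c_4=c_0^2/(4C_0^2)$. For $A$ larger than an absolute constant, $T$ is of order $A$.

By Lemma 9, Assumptions 1–4 hold, and the gradient norm is at least $2\varepsilon$ wherever $s_T\le2$. Lemma 10 thus gives a lower bound of
$$\frac T{32p\theta}=\Omega\big(\tau A\sqrt{rS}\big)$$
transitions. We apply this bound twice.

1. Use the mixing parameter $\min\{\tau,\lfloor h/2\rfloor\}$, and let $r$ be the largest multiple of $8$ not exceeding $c_4S$. This gives $\Omega(\min\{h,\tau\}AS)$.
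2. Use the mixing parameter $\tau$, and let $r$ be the largest multiple of $8$ not exceeding $\min\{c_4S,h/\ln(2\tau)\}$. This gives the second term of the theorem.

Both chains satisfy Assumption 2 with parameter $\tau$, and both have $h_\star\le h$ by (8). Choosing the harder instance proves Theorem 3.

For Remark 1, take $r=8$ and $p=2C_0^2e^2/\sigma^2$, which is at most $1/8$ for large $S$. Lemma 9(b) gives
$$\mathbb E_\pi\|\eta_x\|^2\le C_0^2e^2(1+1/p)\le\sigma^2.$$
Lemma 10 then gives the lower bound $T/(32p\theta)=\Omega(\tau AS)$. □
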